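\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}
\title{A Short Proof of Generation and Exponential Stability for Cascades with Admissible Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a cascade of two $C_0$-semigroups on Banach spaces, linked by an admissible observation operator and an admissible control operator. A theorem of Mei states that the cascade is again described by a $C_0$-semigroup, which is exponentially stable when the two given semigroups are. We give a short proof from the definition of admissibility and the first properties of semigroups. Admissibility is used in one estimate only. The generator is identified without Laplace transforms, regularity results or feedback theory. Stability follows because, at large times, doubling the time at least halves the norm of the coupling term.
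\end{abstract}

\section{Introduction and definitions}

Observer-based feedback for a partial differential equation often leads to a cascade
\begin{align}\label{couple}
\left\{
\begin{array}{l}
\dot{x}(t)=\mathcal{A}x(t)+BCy(t),\\
\dot{y}(t)=\mathbf{A}y(t).
\end{array}
\right.
\end{align}
Throughout, $\mathcal{X}$, $\mathbf{X}$ and $U$ are Banach spaces, and $\mathcal{A}$, $\mathbf{A}$ are the generators of $C_0$-semigroups $e^{\mathcal{A}t}$ on $\mathcal{X}$ and $e^{\mathbf{A}t}$ on $\mathbf{X}$. The coupling consists of $C\in L(D(\mathbf{A}),U)$ and $B\in L(U,\mathcal{X}_{-1})$. Here $D(\mathbf{A})$ carries the graph norm, and $\mathcal{X}_{-1}$ is obtained by completing $\mathcal{X}$ in the norm $\|(\lambda_0-\mathcal{A})^{-1}\cdot\|$ for a fixed $\lambda_0\in\rho(\mathcal{A})$. We give $\mathcal{X}\times\mathbf{X}$ the norm $\|f\|+\|g\|$.

Particular beam and wave systems of this form were treated with Riesz bases \cite{Guo2008} and with energy methods \cite{Krstic2008}. Mei \cite[Theorem 2.1]{Mei2019} proved a general theorem: if $B$ and $C$ are admissible, then (\ref{couple}) is well posed, and it is exponentially stable whenever both uncoupled equations are. His proof of generation uses the $\Lambda$-extension of $C$ and the characterization of semigroups by their Laplace transforms. His proof of stability applies Weiss's infinite-time admissibility estimates \cite{Weiss1989,Weiss1989b} to rescaled semigroups.

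Several later proofs are set in Hilbert spaces. Feng, Wu and Guo \cite[Lemma 3.2]{Feng2020} construct classical solutions by means of regularity results for $H^1$ inputs. For stability, they split the convolution integral and bound both pieces by infinite-time admissibility. Davron, Lissy and Marx \cite[Theorem 2.4]{Davron2026} prove generation by differentiating the solution formula. They rely on the continuity theorem for controlled trajectories and, to determine the domain of the generator, on $H^1$ regularity. For boundary control systems, Fkirine and Paunonen \cite[Proposition 2.11]{Fkirine2026} use feedback theory and resolvent estimates, and they also determine the growth bound of the cascade.

In Section 2 we prove Mei's theorem, in its original Banach space generality, with none of these tools. Two observations make this possible. First, the off-diagonal entry $Q(t)$ of the solution operator satisfies
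\[
\|Q(2t)\|\leq\big(\|e^{\mathcal{A}t}\|+\|e^{\mathbf{A}t}\|\big)\|Q(t)\|,
\]
which gives stability without any further information on $B$ and $C$. Second, only the easy half of the identification of the generator needs a computation, since the other half follows from the injectivity of a triangular matrix. Remark \ref{credit} says which ingredients come from earlier work.

We use three textbook facts, for which see \cite[Sections I.5, II.1, II.5 and V.1]{Engel2000}.
\begin{itemize}
\item[(F1)] $e^{\mathcal{A}t}$ extends to a $C_0$-semigroup on $\mathcal{X}_{-1}$, whose generator has domain $\mathcal{X}$ and extends $\mathcal{A}$. We keep the same symbols for these extensions.
\item[(F2)] If $G$ generates a $C_0$-semigroup on $Z$, then $\lambda-G:D(G)\to Z$ is bijective for all large real $\lambda$.
\item[(F3)] A semigroup $S$ of bounded operators is a $C_0$-semigroup if $S(t)\to I$ strongly as $t\downarrow0$. It is then exponentially stable if $\|S(t_0)\|<1$ for some $t_0>0$.
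\end{itemize}
We close this section with the admissibility conditions, which are those of \cite{Mei2019}.

\begin{definition}\label{adm}\cite{Weiss1989,Weiss1989b}
(i) The operator $B$ is admissible for $e^{\mathcal{A}t}$ if there is a nondecreasing function $W:(0,\infty)\to[0,\infty)$ such that, for all $t>0$ and $u\in L^2(0,t;U)$, the following integral, taken in $\mathcal{X}_{-1}$, lies in $\mathcal{X}$ and satisfies
\[
\bigg\|\int_0^te^{\mathcal{A}(t-s)}Bu(s)\,ds\bigg\|_{\mathcal{X}}\leq W(t)\|u\|_{L^2(0,t;U)}.
\]

(ii) The operator $C$ is admissible for $e^{\mathbf{A}t}$ if there is a nondecreasing function $V:(0,\infty)\to[0,\infty)$ such that
\[
\|Ce^{\mathbf{A}\cdot}g\|_{L^2(0,t;U)}\leq V(t)\|g\|_{\mathbf{X}},\qquad t>0,\ g\in D(\mathbf{A}).
\]
\end{definition}

\section{Main Results}

We first state Mei's theorem and give the short proof. Remarks and two examples follow; the proof does not depend on them.

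\begin{theorem}\label{main}
Let $B$ be admissible for $e^{\mathcal{A}t}$ and let $C$ be admissible for $e^{\mathbf{A}t}$. Then
\[
\mathfrak{A}=\begin{pmatrix}\mathcal{A}&BC\\0&\mathbf{A}\end{pmatrix},\qquad
D(\mathfrak{A})=\{(f,g)\in\mathcal{X}\times D(\mathbf{A}):\mathcal{A}f+BCg\in\mathcal{X}\},
\]
is the generator of a $C_0$-semigroup on $\mathcal{X}\times\mathbf{X}$. This semigroup is exponentially stable whenever $e^{\mathcal{A}t}$ and $e^{\mathbf{A}t}$ both are.
\end{theorem}

\begin{proof}
\emph{Step 1: the semigroup.} For $g\in D(\mathbf{A})$ put
\[
Q(t)g=\int_0^te^{\mathcal{A}(t-s)}BCe^{\mathbf{A}s}g\,ds,\qquad t\geq0.
\]
The integrand is continuous in $(t,s)$ with values in $\mathcal{X}_{-1}$. By Definition \ref{adm}, $Q(t)g\in\mathcal{X}$ and
\begin{align}\label{bound}
\|Q(t)g\|\leq W(t)\|Ce^{\mathbf{A}\cdot}g\|_{L^2(0,t;U)}\leq W(t)V(t)\|g\|,\qquad t>0.
\end{align}
So $Q(t)$ extends to an operator in $L(\mathbf{X},\mathcal{X})$, of norm at most $W(1)V(1)$ for $t\leq1$. The middle term of (\ref{bound}) tends to $0$ as $t\downarrow0$. Hence $Q(t)g\to0$ for $g\in D(\mathbf{A})$, and by density for all $g\in\mathbf{X}$. Splitting the integral for $Q(t+r)g$ at $s=r$ gives
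\begin{align}\label{split}
Q(t+r)=e^{\mathcal{A}t}Q(r)+Q(t)e^{\mathbf{A}r},\qquad t,r\geq0,
\end{align}
first on $D(\mathbf{A})$ and then by density on $\mathbf{X}$. This is the semigroup law for
\[
S(t)=\begin{pmatrix}e^{\mathcal{A}t}&Q(t)\\0&e^{\mathbf{A}t}\end{pmatrix},
\]
so $S$ is a $C_0$-semigroup by (F3).

\medskip
\emph{Step 2: the generator.} Let $G$ be the generator of $S$, and let $(f,g)\in D(G)$ with $G(f,g)=(p,q)$. The second row of $S(t)$ shows that $g\in D(\mathbf{A})$ and $q=\mathbf{A}g$. In the first row we take the limit in the weaker norm of $\mathcal{X}_{-1}$. By (F1) and the continuity of the integrand above,
\[
p=\lim_{t\downarrow0}\bigg(\frac{e^{\mathcal{A}t}f-f}{t}+\frac{Q(t)g}{t}\bigg)=\mathcal{A}f+BCg.
\]
Since $p\in\mathcal{X}$, this proves $G\subset\mathfrak{A}$. Now take $\lambda$ so large that (F2) applies to $G$, to $\mathbf{A}$ and to the extended $\mathcal{A}$. Then $\lambda-G$ is surjective, and $\lambda-\mathfrak{A}$ is injective because it is triangular with injective diagonal entries. A surjective map has no proper injective extension with the same target space. Thus $G=\mathfrak{A}$.

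\medskip
\emph{Step 3: stability.} If $e^{\mathcal{A}t}$ and $e^{\mathbf{A}t}$ are exponentially stable, choose $\tau>0$ such that $\|e^{\mathcal{A}t}\|+\|e^{\mathbf{A}t}\|\leq\frac12$ for all $t\geq\tau$. Taking $r=t$ in (\ref{split}) gives
\begin{align}\label{double}
\|Q(2t)\|\leq\big(\|e^{\mathcal{A}t}\|+\|e^{\mathbf{A}t}\|\big)\|Q(t)\|\leq\tfrac12\|Q(t)\|,\qquad t\geq\tau.
\end{align}
Hence all entries of $S(2^n\tau)$ tend to $0$ in norm as $n\to\infty$, and $S$ is exponentially stable by (F3).
\end{proof}

\begin{remark}\label{credit}
The formula for $S(t)$ is the usual variation of constants formula for a triangular operator matrix; see Nagel \cite{Nagel1989} and \cite{Mei2019,Davron2026}. The inclusion $G\subset\mathfrak{A}$ is proved as in \cite[Theorem 2.4]{Davron2026}. The injectivity argument is a standard device of semigroup theory, and here it replaces the regularity argument used there for the reverse inclusion.

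Among the proofs discussed in Section 1, the closest to Step 3 is that of \cite[Lemma 3.2]{Feng2020}, where the integral is split at $\theta t$ with $0<\theta<1$. The simplification comes from splitting at the midpoint and noticing that both pieces contain the same operator $Q(t)$. The inequality can then be iterated, so neither piece has to be bounded uniformly in time.

Once $S$ is constructed, two other familiar arguments are also available. One can expand the powers of a triangular matrix and estimate the resulting sum, as is done for product formulas in \cite[proof of Theorem 2.2]{Batkai2012}. One can also locate the spectrum of the triangular operator $S(1)$ and invoke the spectral radius formula. Inequality (\ref{double}) needs neither the expansion nor spectral theory.
\end{remark}

\begin{remark}\label{rate}
The short proof loses nothing in the decay rate. Write $\omega_0$ for the growth bound of the semigroup with a given generator. For admissible $B$ and $C$,
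\[
\omega_0(\mathfrak{A})=\max\{\omega_0(\mathcal{A}),\omega_0(\mathbf{A})\}.
\]
Indeed, Step 3 applies to any upper triangular $C_0$-semigroup with exponentially stable diagonal entries. Applying it to $e^{-\omega t}S(t)$, for each $\omega$ above the maximum, gives ``$\leq$''. The reverse inequality holds because both diagonal entries of $S(t)$ have norm at most $\|S(t)\|$. This recovers all the decay rates obtained in \cite{Mei2019}. For boundary control systems on Hilbert spaces, the identity is in \cite[Proposition 2.11]{Fkirine2026}.
\end{remark}

\begin{remark}
Admissibility enters only through (\ref{bound}). The proof is therefore unchanged if $L^2$ is replaced by $L^p$ in both parts of Definition \ref{adm}, with the same $p\in[1,\infty)$.
\end{remark}

For applications of Theorem \ref{main} to beam and wave equations we refer to \cite{Mei2019}. Our first example shows that the strong convergence in Step 1 need not be convergence in norm, which is why the middle term of (\ref{bound}) was kept. The second concerns the endpoint in Remark \ref{rate}.

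\begin{example}
Consider two damped transport equations on $\xi>0$, coupled at the boundary:
\[
\left\{
\begin{array}{l}
x_t(\xi,t)=-x_\xi(\xi,t)-x(\xi,t),\qquad x(0,t)=y(0,t),\\
y_t(\xi,t)=y_\xi(\xi,t)-y(\xi,t).
\end{array}
\right.
\]
Take $\mathcal{X}=\mathbf{X}=L^2(0,\infty)$ and $U=\mathbb{C}$. The semigroups $e^{\mathcal{A}t}$ and $e^{\mathbf{A}t}$ are $e^{-t}$ times the right and the left shift, respectively. The coupling is given by $Cg=g(0)$ and $Bv=-v\mathcal{A}h$, where $h(\xi)=e^{-\xi}$. We have $Ce^{\mathbf{A}s}g=e^{-s}g(s)$ and, first for step functions $u$ and then by density,
\[
\bigg(\int_0^te^{\mathcal{A}(t-s)}Bu(s)\,ds\bigg)(\xi)=
\begin{cases}e^{-\xi}u(t-\xi),&\xi<t,\\0,&\xi>t.\end{cases}
\]
So Definition \ref{adm} holds with $W=V=1$, and Theorem \ref{main} applies. The function $Q(t)g$ equals $e^{-t}g(t-\xi)$ for $\xi<t$ and vanishes for $\xi>t$. Thus $\|Q(t)\|=e^{-t}$ for $t>0$, which tends to $1$ as $t\downarrow0$.
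\end{example}

\begin{example}
Let $\mathcal{X}=\mathbf{X}=U=\mathbb{C}$, $\mathcal{A}=\mathbf{A}=-1$ and $B=C=1$. Both uncoupled semigroups equal $e^{-t}$, while $Q(t)=te^{-t}$. Hence $\|S(t)\|=O(e^{-\gamma t})$ for every $\gamma<1$, as Remark \ref{rate} predicts, but not for $\gamma=1$.
\end{example}

\end{document}
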